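# A dimension threshold for the lower semicontinuity of solution sets in parametric set optimization with values in $\ell^p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study parametric set optimization under the order relation of Karaman et al. when the objective values are closed and bounded but need not be compact or convex. The feasible sets are compact and vary continuously, and the objective is strictly $m$-quasiconnected on each of them. Let the image space be $\ell^p$, $1<p<\infty$, ordered by a closed convex pointed cone with nonempty interior. We prove that the $m$-minimal solution mapping is lower semicontinuous for all such problems with a Lipschitz objective and $d$-dimensional feasible sets if and only if $d\le p$ or the cone has a bounded base. We also find the exact threshold for Hölder objectives. For nonreflexive image spaces, lower semicontinuity can fail with one decision variable. For Tsirelson's space it holds in every dimension.

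**Mathematics Subject Classification:** 90C31; 49J53; 46B20

**Keywords:** Set optimization; Minkowski difference; Lower semicontinuity; Lipschitz continuity; Quasiconnectedness

## 1 Introduction

In set optimization, decisions are ranked by comparing their whole sets of outcomes, see [2]. A basic stability question is whether every solution of a given problem can be approached by solutions of nearby problems, that is, whether the solution mapping is lower semicontinuous.

Xu and Li [3] and Han and Huang [4] treated this question by means of level mappings. Zhang and Huang [5] worked with locally Lipschitz objectives, and Peng et al. [6] considered relations induced by improvement sets. Karaman et al. [1] defined an order $\preceq^m$ through the Minkowski difference. For this order, Preechasilp and Wangkeeree [7] studied the semicontinuity of solution mappings, and Ansari et al. [8] introduced strict $m$-quasiconnectedness. Yang et al. [9, Theorem 3.3] stated a lower semicontinuity theorem in which the objective is locally Lipschitz and the usual compactness of its values is weakened to closedness. Meng [10] studied a companion order along similar lines.

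The theorem in [9] assumes quasiconnectedness only at the reference parameter. In that form it fails in every infinite-dimensional image space (Example 3.1). This leads to the following question, which to our knowledge has not been considered.

*If every problem in the family is strictly $m$-quasiconnected, can Lipschitz continuity replace compactness of the values?*

The answer depends on the number $d$ of decision variables. In $\ell^p$, $1<p<\infty$, with a cone that has no bounded base, it is affirmative exactly when $d\le p$. In $\ell^2$ with such a cone, it is therefore affirmative for two variables and negative for three. The threshold has the same origin as the one in the Morse–Sard theorem. Our counterexamples use arcs of the kind first exploited by Whitney [11], and the borderline case $d=p$ corresponds to the endpoint theorem of Bates [12].

Section 2 collects definitions and auxiliary results. Section 3 gives sufficient conditions for lower semicontinuity. Section 4 constructs the counterexamples and proves the characterization for $\ell^p$.

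## 2 Preliminaries

Let $X$, $\Lambda$ and $Y\ne\{0\}$ be real normed spaces, and let $\mathbb B_Y$ be the closed unit ball of $Y$. Throughout, $K\subseteq Y$ is a closed convex pointed cone with nonempty interior, and $e$ is a fixed vector with $e+2\mathbb B_Y\subseteq K$. The cone has a *bounded base* if some $y^*\in Y^*$ satisfies $\|k\|\le y^*(k)$ for all $k\in K$.

We write $CB(Y)$ for the family of nonempty closed bounded subsets of $Y$. Continuity, Lipschitz continuity and $\alpha$-Hölder continuity ($0<\alpha\le1$) of mappings into $CB(Y)$ refer to the Hausdorff distance $d_H$. The $q$-dimensional Hausdorff measure is $\mathcal H^q$, and $\dim T$ is the dimension of the affine hull of $T$.

The relations of [1] can be written as
$$A\preceq^m B\iff B-k\subseteq A\ \text{ for some }k\in K,$$
$$A\ll^m B\iff B-k\subseteq A\ \text{ for some }k\in\operatorname{int}K.$$
Both are transitive, and their composition in either order is contained in $\ll^m$.

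**Lemma 2.1** *If $A,B\in CB(Y)$ and $B-k\subseteq A$, then $\|k\|\le d_H(A,B)$. In particular, $A\ll^mA$ never holds.*

*Proof* Choose $y^*$ of norm one with $y^*(-k)=\|k\|$. Then
$$\sup_By^*+\|k\|\le\sup_Ay^*\le\sup_By^*+d_H(A,B).$$
The last assertion follows since $0\notin\operatorname{int}K$. □

Let $F:X\to CB(Y)$ and $\emptyset\ne T\subseteq X$.

**Definition 2.1** [1] A point $x\in T$ is *$m$-minimal* if $y\in T$ and $F(y)\preceq^mF(x)$ imply $F(y)=F(x)$. It is *weak $m$-minimal* if no $y\in T$ satisfies $F(y)\ll^mF(x)$. The sets of such points are denoted by $E_m(T)$ and $W_m(T)$.

**Definition 2.2** [8] Let $T$ be arcwise connected. The mapping $F$ is *strictly $m$-quasiconnected* on $T$ if, whenever $\emptyset\neq A\subseteq Y$ and distinct $x,y\in T$ satisfy $F(x)\preceq^mA$ and $F(y)\preceq^mA$, some continuous path $\varphi:[0,1]\to T$ from $x$ to $y$ satisfies $F(\varphi(t))\ll^mA$ for $0<t<1$.

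The next lemma is essentially contained in [8].

**Lemma 2.2** *Let $F$ be strictly $m$-quasiconnected on $T$. Then*
$$E_m(T)=W_m(T)=\{x\in T:\ F(y)\not\preceq^mF(x)\text{ for all }y\in T\setminus\{x\}\}.$$
*Every neighborhood of a point $x\in T\setminus E_m(T)$ contains some $y\in T$ with $F(y)\ll^mF(x)$.*

*Proof* The third set is contained in $E_m(T)$, and $E_m(T)\subseteq W_m(T)$ by Lemma 2.1. If $x\in T$ lies outside the third set, Definition 2.2 with $A=F(x)$ gives points $y$ arbitrarily close to $x$ with $F(y)\ll^mF(x)$. □

A finite sequence $x_0,\dots,x_M$ is an *$\epsilon$-chain* if $\|x_i-x_{i-1}\|\le\epsilon$ for all $i$. It is *descending* if $F(x_i)\preceq^mF(x_{i-1})$ for all $i$. A *subchain with $N$ steps* is a sequence $x_{i_0},\dots,x_{i_N}$ with $0=i_0\le\dots\le i_N=M$. Its *$q$-length* is $\sum_j\|x_{i_j}-x_{i_{j-1}}\|^q$.

**Proposition 2.1** *Let $Y$ be a Banach space and $T$ be compact. Suppose that $F$ is continuous and strictly $m$-quasiconnected on $T$. Then, for every $x\in T$ and $\epsilon>0$, some descending $\epsilon$-chain in $T$ leads from $x$ to a point of $E_m(T)$.*

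*Proof* We follow the scheme of Brézis and Browder [16]. Choose $y^*\in Y^*$ positive on $\operatorname{int}K$, and put $\xi(y)=\inf_{F(y)}y^*$. This function is continuous. Moreover, $F(y)\preceq^mF(y')$ implies $\xi(y)\le\xi(y')$, with strict inequality if $F(y)\ll^mF(y')$.

Let $D(y)$ be the set of endpoints of descending $\epsilon$-chains in $T$ that start at $y$. Put $y_0=x$ and choose $y_{i+1}\in D(y_i)$ with
$$\xi(y_{i+1})\le\inf_{D(y_i)}\xi+2^{-i}.$$
Adding the successive translations gives vectors $s_i$ such that
$$s_j-s_i\in K,\qquad F(y_i)-(s_j-s_i)\subseteq F(y_j)\qquad(i\le j).$$

Along a subsequence, $y_j\to\bar y\in T$. By Lemma 2.1, $(s_j)$ is Cauchy along this subsequence, so it converges. Since $K$ and $F(\bar y)$ are closed, $F(\bar y)\preceq^mF(y_i)$ for every $i$. There are arbitrarily large $j$ with $\|y_j-\bar y\|\le\epsilon$, and hence $\bar y\in D(y_i)$ for every $i$.

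If $\bar y\notin E_m(T)$, Lemma 2.2 gives $y\in D(\bar y)$ with $\xi(y)<\xi(\bar y)$. But then $y\in D(y_i)$ and $\xi(\bar y)\le\xi(y_{i+1})\le\xi(y)+2^{-i}$ for all $i$, a contradiction. □

**Proposition 2.2** *Let $T\subseteq X$ be compact.*

(i) *For every $\epsilon>0$ there is $N$ such that every $\epsilon$-chain in $T$ has a subchain with $N$ steps that is an $\epsilon$-chain.*

(ii) *Let $q>0$. Suppose that $\mathcal H^q(T)=0$, or that $q>1$ and $\dim T\le q$. Then, for every $\eta>0$, there are $\epsilon>0$ and $N$ such that every $\epsilon$-chain in $T$ has a subchain with $N$ steps and $q$-length at most $\eta$.*

*Proof* (i) Among the subchains that are $\epsilon$-chains, take one with the fewest steps. Its even-numbered points are pairwise more than $\epsilon$ apart, so compactness bounds their number. Repeating indices makes the number of steps equal to a fixed $N$.

(ii) By (i), it suffices to find $\epsilon$ without prescribing the number of steps. Suppose that none exists. Then for each $n$ there is a $1/n$-chain $x^n_0,\dots,x^n_{M_n}$ all of whose subchains have $q$-length greater than $\eta$. Let $g_n(i)$ be the least $q$-length of a subchain of $x^n_0,\dots,x^n_i$. Then
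$$g_n(0)=0,\qquad g_n(M_n)>\eta,\qquad g_n(j)\le g_n(i)+\|x^n_j-x^n_i\|^q\quad(i\le j).$$

For $t\in[0,\eta]$, let $i_n(t)$ be the first index at which $g_n\ge t$, and put $\gamma_n(t)=x^n_{i_n(t)}$. The function $i_n$ is nondecreasing and $t\le g_n(i_n(t))\le t+n^{-q}$. Therefore
$$|t-s|-n^{-q}\le\|\gamma_n(t)-\gamma_n(s)\|^q.$$
A cluster point $\gamma$ of $(\gamma_n)$ in the compact space $T^{[0,\eta]}$ satisfies $|t-s|\le\|\gamma(t)-\gamma(s)\|^q$. Thus $\gamma^{-1}$ extends to a function $g$ on the closure $D$ of the image of $\gamma$, with
$$g(D)=[0,\eta],\qquad |g(x)-g(y)|\le\|x-y\|^q.\tag{1}$$
Such a function maps $\mathcal H^q$-null sets to Lebesgue null sets. This is a contradiction if $\mathcal H^q(T)=0$, in particular if $\dim T<q$.

It remains to treat $q=\dim T=d\ge2$. We use the density argument familiar from the endpoint Morse–Sard theorem [12], working in the affine hull of $T$. Let $D_0$ be the set of Lebesgue density points of $D$. Then $g(D\setminus D_0)$ is null.

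Fix an integer $l\geq 2$ and $x\in D_0$. If $y\in D$ and $r=\|y-x\|$ is small enough, each ball of radius $r/l$ centered at $x+j(y-x)/l$, $0<j<l$, meets $D$. Hence $x$ and $y$ are joined in $D$ by $l$ steps of length at most $3r/l$, and (1) gives
$$|g(y)-g(x)|\le3^dl^{1-d}\|y-x\|^d.\tag{2}$$

By the $5r$-covering lemma, there are countably many disjoint balls $B(x_i,r_i)$ with $x_i\in D_0$ and $r_i\le1$ such that the balls $B(x_i,5r_i)$ cover $D_0$ and (2) holds for $x=x_i$ and $y\in D\cap B(x_i,5r_i)$. Comparing volumes bounds $\sum r_i^d$ independently of $l$. The outer measure of $g(D_0)$ is therefore $O(l^{1-d})$. Letting $l\to\infty$ shows that $g(D)$ is null, contrary to (1). □

We need the following estimate for weakly null sequences. Closely related estimates are used in the nonlinear geometry of Banach spaces [14, 15].

**Definition 2.3** Let $1<p\le\infty$. The space $Y$ has *property $(A_p)$* if there is $C>0$ such that, for any finitely many weakly null sequences $(u_{j,n})_n$, $1\le j\le N$, and any positive numbers $r_j\ge\sup_n\|u_{j,n}\|$, there are indices $n_1,\dots,n_N$ with
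$$\Big\|\sum_{j=1}^Nu_{j,n_j}\Big\|\le C\|(r_1,\dots,r_N)\|_p.$$

**Lemma 2.3** *The space $\ell^p$, $1<p<\infty$, has $(A_p)$, and so does every Banach space of Rademacher type $p>1$. Tsirelson's original reflexive space $\mathcal T^*$ has $(A_\infty)$.*

*Proof* In $\ell^p$ and $\mathcal T^*$, choose the indices one after another so that the vectors $u_{j,n_j}$ are arbitrarily close to successive blocks $w_j$, supported beyond the $N$th coordinate, with $\|w_j\|\le r_j$. In $\ell^p$ we have $\|\sum w_j\|\le\|(r_j)\|_p$. In $\mathcal T^*$ we have $\|\sum w_j\|\le2\max r_j$ by [15, (2.13)].

Now let $Y$ have type $p$. By Mazur's theorem there are independent, finitely valued random indices $n_j$ for which the means $\mathbb Eu_{j,n_j}$ are arbitrarily small. Put $\zeta_j=u_{j,n_j}-\mathbb Eu_{j,n_j}$, so that $\|\zeta_j\|\le2r_j$. Independent centered random vectors in $Y$ satisfy $\mathbb E\|\sum\zeta_j\|^p\le C'\sum\mathbb E\|\zeta_j\|^p$, with $C'$ depending only on $Y$ and $p$ [17, Proposition 9.11]. Some realization of the indices therefore gives the required bound. □

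**Lemma 2.4** [13, Proposition 4.4] *If $1<q<d$ with $d$ an integer, there are $\gamma:[0,1]\to\mathbb R^d$ and $c\ge1$ such that*
$$c^{-1}|s-t|^{1/q}\le\|\gamma(s)-\gamma(t)\|\le c|s-t|^{1/q}\qquad(s,t\in[0,1]).$$

**Lemma 2.5** [18] *If $Z$ is a nonreflexive Banach space, there are $z_n\in\mathbb B_Z$ and $f_l\in\mathbb B_{Z^*}$ such that $f_l(z_n)=1/2$ for $l\le n$ and $f_l(z_n)=0$ for $l>n$.*

Given $S:\Lambda\to2^X$, consider the problem
$$\text{(PSOP)}\qquad\min F(x)\quad\text{s.t. }x\in S(\lambda).$$
Put $E_m(\lambda)=E_m(S(\lambda))$ and $W_m(\lambda)=W_m(S(\lambda))$. Recall that $E_m$ is *lower semicontinuous* (l.s.c.) at $\lambda_0$ if every open set meeting $E_m(\lambda_0)$ meets $E_m(\lambda)$ for all $\lambda$ near $\lambda_0$.

**Definition 2.4** We call (PSOP) *admissible* if

(i) $S$ is upper and lower semicontinuous, with nonempty compact arcwise connected values;

(ii) $F:X\to CB(Y)$ is continuous;

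(iii) $F$ is strictly $m$-quasiconnected on $S(\lambda)$ for every $\lambda\in\Lambda$.

For admissible problems $E_m=W_m$, by Lemma 2.2.

## 3 Stability of solutions of (PSOP)

We first show why condition (iii) has to be imposed on the perturbed problems too.

*Example 3.1* Let $\dim Y=\infty$. By Riesz's lemma there are unit vectors $z_n$, $n\ge1$, at distance at least $1/2$ from $\operatorname{span}\{e,z_1,\dots,z_{n-1}\}$. Put
$$a_n=e+z_{2n},\qquad b_n=a_n+e+2^{-n-3}z_{2n+1},\qquad H=\{0\}\cup\{a_n,b_n:n\ge1\}.$$
Both sequences are separated, so $H$ is a closed bounded subset of $K$. The vectors $e,a_1,b_1,a_2,b_2,\dots$ are linearly independent. Let $\Lambda=\mathbb R$, $X=\mathbb R^2$, $S(\lambda)=\{\lambda\}\times[-1,1]$, and
$$F(\lambda,t)=\begin{cases}\{-te,-2te\},&t\le0,\\ \operatorname{cl}\big(t(H-e)+t|\lambda|\mathbb B_Y\big),&t\ge0.\end{cases}$$
This mapping is locally Lipschitz, with values in $CB(Y)$.

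By linear independence, the difference sets $F(0,t)-F(0,t)$ for distinct $t$ have only $0$ in common. Hence, if $s<t$, $F(0,s)\preceq^mA$ and $F(0,t)\preceq^mA$, then $A$ is a singleton $\{y\}$. Since $F(0,s)\subseteq K-se$, we get $y+re\in\operatorname{int}K$ for all $r>s$. As $-re\in F(0,r)$, this gives $F(0,r)\ll^mA$. Thus $F$ is strictly $m$-quasiconnected on $S(0)$. Every point $(0,t)\in S(0)$ with $t<0$ is $m$-minimal, because its value is not a singleton.

For $\lambda\ne0$, $0<t\le1$ and large $n$,
$$F(\lambda,-t)-t(e-z_{2n})=t\{z_{2n},\,e+z_{2n}\}\subseteq F(\lambda,t).$$
So $(\lambda,-t)\notin W_m(\lambda)$, and neither $E_m$ nor $W_m$ is l.s.c. at $0$.

**Theorem 3.1** *Let $Y$ be a reflexive Banach space with property $(A_p)$, $1<p\le\infty$. Let (PSOP) be admissible and $\lambda_0\in\Lambda$. Suppose that one of the following holds:*

(i) *$p=\infty$, or $K$ has a bounded base;*

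(ii) *$p<\infty$, $F$ is $\alpha$-Hölder on $S(\lambda_0)$, and $\mathcal H^{\alpha p}(S(\lambda_0))=0$;*

(iii) *$p<\infty$, $F$ is $\alpha$-Hölder on $S(\lambda_0)$, $\alpha p>1$, and $\dim S(\lambda_0)\le\alpha p$.*

*Then $E_m$ is nonempty-valued and is l.s.c. at $\lambda_0$.*

*Proof* Nonemptiness follows from Proposition 2.1. Put $T=S(\lambda_0)$ and suppose that $E_m$ is not l.s.c. at $\lambda_0$. Then there are $\bar x\in E_m(\lambda_0)$, $r>0$ and $\lambda_n\to\lambda_0$ with $\operatorname{dist}(\bar x,E_m(\lambda_n))\ge r$. We shall splice together descending chains from different perturbed problems to contradict the minimality of $\bar x$.

*Step 1: the chains.* Choose $x_0^n\in S(\lambda_n)$ with $x^n_0\to\bar x$. Proposition 2.1 gives a descending $1/n$-chain $x^n_0,\dots,x^n_{M_n}$ in $S(\lambda_n)$ that ends in $E_m(\lambda_n)$. Adding the successive translations, we obtain vectors $s^n_i$ with $s^n_0=0$ and
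$$s^n_j-s^n_i\in K,\qquad F(x^n_i)-(s^n_j-s^n_i)\subseteq F(x^n_j)\qquad(i\le j).\tag{3}$$

Let $z_i^n$ be a point of $T$ nearest to $x^n_i$. Since $S$ is upper semicontinuous, $T$ is compact and $F$ is continuous,
$$\beta_n:=\max_i\big\{\|x^n_i-z^n_i\|+d_H(F(x^n_i),F(z^n_i))\big\}\to0.$$
Thus $(z^n_i)_i$ is a $(1/n+2\beta_n)$-chain in $T$, and Lemma 2.1 gives
$$\|s^n_j-s^n_i\|\le d_H(F(z^n_i),F(z^n_j))+2\beta_n.\tag{4}$$
In particular, the total translations $k^n=s^n_{M_n}$ are bounded. After passing to a subsequence, $k^n\to k\in K$ weakly and $x^n_{M_n}\to\bar y\in T$, where $\|\bar y-\bar x\|\ge r$.

*Step 2: cutting the chains.* Fix $\eta>0$. We claim that there is $N$ such that, for every large $n$, one can choose indices $0=i_0\le\dots\le i_N=M_n$, depending on $n$, for which the vectors $k^n_j=s^n_{i_j}-s^n_{i_{j-1}}$ satisfy
$$\big\|(\|k^n_1\|,\dots,\|k^n_N\|)\big\|_p\le\eta.\tag{5}$$

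In case (i), let $\theta>0$. The uniform continuity of $F$ on $T$, Proposition 2.2(i) and (4) give a fixed $N$ and indices with $\max_j\|k^n_j\|\le\theta$ for large $n$. If $p=\infty$, take $\theta=\eta$. If $p<\infty$ and $\|\cdot\|\le y^*$ on $K$, then
$$\sum_j\|k^n_j\|^p\le\theta^{p-1}y^*(k^n).$$
The numbers $y^*(k^n)$ are bounded, so a small $\theta$ gives (5).

In cases (ii) and (iii), let $L>0$ be a Hölder constant of $F$ on $T$. Proposition 2.2(ii) gives, for large $n$, subchains of $(z^n_i)_i$ with a fixed number $N$ of steps and $\alpha p$-length at most $(\eta/(2L))^p$. By (4), the left side of (5) is at most $\eta/2+2N\beta_n$. This proves the claim.

*Step 3: splicing.* Pass to a further subsequence along which, for every $j$,
$$x^n_{i_j}\to z_j\in T,\qquad k^n_j\to k_j\ \text{weakly},\qquad\|k^n_j\|\to r_j.$$
Then $z_0=\bar x$, $z_N=\bar y$, $\sum_jk_j=k$ and $\|(r_j)\|_p\le\eta$. Using (3) and discarding finitely many terms, we may assume that for all $n$ and $j$
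$$F(z_{j-1})-k^n_j\subseteq F(z_j)+\frac\eta N\mathbb B_Y,\qquad\|k^n_j-k_j\|\le2r_j+\frac\eta N.\tag{6}$$

Apply $(A_p)$ to the sequences $(k^n_j-k_j)_n$. It gives $n_1,\dots,n_N$ with $\|\sum_jk_j^{n_j}-k\|\le3C\eta$. Composing the inclusions in (6), with $n=n_j$ in the $j$th one, we obtain
$$F(\bar x)-k\subseteq F(\bar y)+(1+3C)\eta\,\mathbb B_Y.$$
Neither $k$ nor $\bar y$ depends on $\eta$, and $F(\bar y)$ is closed. Hence $F(\bar y)\preceq^mF(\bar x)$ with $\bar y\ne\bar x$, which contradicts Lemma 2.2. □

*Remark 3.1* Let $Y$ be reflexive and (PSOP) be admissible. If $F$ has weakly closed values on $S(\lambda_0)$, for example compact or convex ones, then Step 1 already gives $F(\bar x)-k\subseteq F(\bar y)$. Lower semicontinuity then holds without $(A_p)$ or (i)–(iii). The restrictions in Theorem 3.1 thus concern values that are not weakly closed.

## 4 Instability of solutions of (PSOP)

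The counterexamples must prevent the splicing used above. We describe all possible splicings by controls.

A *control* is a right-continuous step function $\nu:[0,1)\to(0,1]$ with finitely many steps. If its successive values are $\mu_1,\dots,\mu_N$, its *cost* at $\lambda\in[0,1]$ is
$$\pi_\lambda(\nu)=\sum_{j<N}|\mu_{j+1}-\mu_j|+|\mu_N-\lambda|.$$
Note that $\max\nu\le\pi_0(\nu)$. We consider two situations:

(a) $1\le p<\infty$ and $K$ contains a sequence equivalent to the unit vector basis of $\ell^p$;

(b) $p=1$ and $Y$ is not a reflexive Banach space.

**Lemma 4.1** *Assume (a) or (b). There are $f\in Y^*$ and $v\in Y$ with $f(v)=1$, and step functions $g_\mu:[0,1)\to K\cap\ker f$, $0<\mu\le1$, such that the curves*
$$\sigma_\nu(t)=\int_0^tg_{\nu(\tau)}(\tau)\,d\tau\qquad(0\le t\le1)$$
*have the following properties:*

(i) *$\|\sigma_\nu(t)-\sigma_\nu(s)\|\le C|t-s|^{1/p}$, with $C$ independent of the control $\nu$;*

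(ii) *if $s<t$, $\pi_0(\nu_i)\to0$ and $\pi_0(\nu'_i)\to0$, then $w_i=\sigma_{\nu_i}(t)-\sigma_{\nu'_i}(s)$ does not converge in norm in $Y$.*

*Proof* Put $J_n=(2^{-n},2^{1-n}]$. In (ii), the controls $\nu_i$ and $\nu_i'$ take their values in $\bigcup_{n\ge n_i}J_n$ for some $n_i\to\infty$.

*Case (a).* For $n\ge1$, let $\mathcal D_n$ be the partition of $[0,1)$ into the intervals $[j4^{-n},(j+1)4^{-n})$. Label the given sequence as $v$ and $u_I$, $I\in\bigcup_n\mathcal D_n$. The Hahn–Banach theorem gives $f$ with $f(v)=1$ and $f(u_I)=0$ for all $I$. Define
$$g_\mu(\tau)=|I|^{1/p-1}u_I\qquad(\mu\in J_n,\ \tau\in I\in\mathcal D_n).$$

Fix $s<t$. For $I\in\mathcal D_n$, let $m_I$ be the measure of $\{\tau\in I\cap[s,t):\nu(\tau)\in J_n\}$. Then
$$\sigma_\nu(t)-\sigma_\nu(s)=\sum_I|I|^{1/p-1}m_Iu_I,\qquad m_I\le|I|,\qquad\sum_Im_I=t-s.$$
Hence $\sum_I|I|^{1-p}m_I^p\le t-s$, which proves (i).

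We next show that
$$\sum_{m_I>0}|I|\le5\qquad\text{if }\pi_0(\nu)\le1.\tag{7}$$
Call $I\in\mathcal D_n$ *good* if $\nu(I)\subseteq J_{n-1}\cup J_n\cup J_{n+1}$. Each point of $[0,1)$ lies in at most three good intervals, so their total length is at most $3$. If $I\in\mathcal D_n$ is not good and $m_I>0$, then $\nu$ varies by at least $2^{-n-1}$ on $I$. There are at most $2^{n+1}$ such intervals in $\mathcal D_n$. Their total length over all $n$ is at most $\sum_{n\ge1}2^{n+1}4^{-n}=2$. This proves (7).

For (ii), let $\xi^i\in\ell^p$ be the coefficient vector of $w_i$, and compute $m_I$ for $\nu_i$. If $I\subseteq[s,1)$, then $\xi^i_I=|I|^{1/p-1}m_I$. The other intervals with $m_I>0$ contain $s$, so their total length is at most $\sum_{n\ge n_i}4^{-n}\to0$. Hölder's inequality and (7) give
$$t-s-o(1)\le\sum_{I\subseteq[s,1)}m_I\le5^{1-1/p}\|\xi^i\|_p.$$
On the other hand, each fixed coordinate of $\xi^i$ is eventually zero. So $(w_i)$ is not a Cauchy sequence.

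*Case (b).* Choose $f\ne0$ with $f(e)=0$, and $v$ with $f(v)=1$. The space $Z=\ker f$ is not a reflexive Banach space. If it is incomplete, let $(z_n)$ be a nonconvergent Cauchy sequence in $\mathbb B_Z$. Otherwise take $(z_n)$ from Lemma 2.5. Put $g_\mu\equiv e+z_n$ for $\mu\in J_n$. Then (i) is clear. Moreover, $w_i-(t-s)e$ is a finite sum
$$\sum_{n\ge n_i}\xi^i_nz_n,\qquad\text{where}\quad\sum_n\xi^i_n=t-s,\quad\sum_n|\xi^i_n|\le2.$$

Suppose that these sums converge to $w$, which then lies in $Z$. In the incomplete case it follows that $z_n\to w/(t-s)$, a contradiction. In the complete case, $f_l(w)=(t-s)/2$ for every $l$. But $w$ lies in the closed span of the $z_n$, so $f_l(w)\to0$, again a contradiction. □

**Theorem 4.1** *Let $d\ge1$ be an integer and $0<\alpha\le1$. Suppose that*

(i) *(a) or (b) holds;*

(ii) *$\alpha p<d$ or $\alpha p\le1$.*

*Let $\Lambda=\mathbb R$, $X=\mathbb R\times\mathbb R^d$, $Q=[0,1]^d$ and $S(\lambda)=\{\lambda\}\times Q$. Then there are an $\alpha$-Hölder mapping $F:X\to CB(Y)$ and an arc $\Gamma\subseteq Q$ with an endpoint $x_1$ such that (PSOP) is admissible and*
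$$E_m(0)=\{0\}\times\Gamma,\qquad E_m(\lambda)=\{(\lambda,x_1)\}\quad(\lambda>0).$$
*In particular, $E_m$ is not l.s.c. at $0$.*

*Proof* There are a continuous mapping $\gamma:[0,1]\to Q$ and $c>0$ with
$$|s-t|^{1/p}\le c\,\|\gamma(s)-\gamma(t)\|^\alpha.\tag{8}$$
For $\alpha p\le1$ take a segment, and otherwise scale and translate the curve of Lemma 2.4 with $q=\alpha p$. Put $\Gamma=\gamma([0,1])$, $x_1=\gamma(1)$ and $\delta(x)=\operatorname{dist}(x,\Gamma)$. We use the objects of Lemma 4.1 and write $Z=\ker f$.

*Step 1: the objective.* For $\lambda,t\in[0,1]$, $z\in Z$ and $r\ge0$, define
$$\kappa_{\lambda,t}(z)=\inf_\nu\big\{\min\{1,\pi_\lambda(\nu)\}+\|z+\sigma_\nu(t)\|\big\},$$
$$\omega_t(r)=r+(1-t)\min\{r,1\},\qquad\psi_{\lambda,t}=\omega_t\circ\kappa_{\lambda,t}.$$
The slopes of $\omega_t$ lie in $[1,2]$. With $M=2C+1$, Lemma 4.1(i) gives
$$|\psi_{\lambda,t}(z)-\psi_{\lambda',s}(z)|\le2|\lambda-\lambda'|+M|t-s|^{1/p}.\tag{9}$$

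We pass from $\Gamma$ to $Q$ by McShane's formula [19] with an added penalty. For $x\in Q$, let
$$\rho(x,t)=Mc\big(\|x-\gamma(t)\|^\alpha+2\delta(x)^\alpha\big),\qquad R=2+\max_{Q\times[0,1]}\rho,$$
$$\Psi_{\lambda,x}(z)=\min_{0\le t\le1}\{\psi_{\lambda,t}(z)+\rho(x,t)\},\qquad b(x)=\min_{0\le t\le1}\{-t+\rho(x,t)\}.$$
By (8) and (9), $\Psi_{\lambda,\gamma(t)}=\psi_{\lambda,t}$ and $b(\gamma(t))=-t$. Define
$$G(\lambda,x)=\{z+hv:\ z\in Z,\ \Psi_{\lambda,x}(z)\le h\le R\},\qquad F(\lambda,x)=G(\lambda,x)+b(x)e.$$
Extend $F$ to $X$ by composing it with the Euclidean projection onto $[0,1]\times Q$. It then suffices to consider $0\le\lambda\le1$.

The function $\Psi_{\lambda,x}$ is continuous and nonnegative. It satisfies $\Psi_{\lambda,x}(z)\ge\|z\|-C$ and $\Psi_{\lambda,x}(-\sigma_\nu(t))\le R$ for all $\nu$ and $t$. Hence $F$ takes its values in $CB(Y)$.

*Step 2: Hölder continuity.* Suppose that $\sup_Z|\Psi_{\lambda,x}-\Psi_{\lambda',x'}|<\epsilon$, and let $z+hv\in G(\lambda,x)$. There are $t$ and $\nu$ with
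$$\omega_t\big(\min\{1,\pi_{\lambda'}(\nu)\}+\|z+\sigma_\nu(t)\|\big)+\rho(x',t)<h+\epsilon.$$
Move $z$ toward $-\sigma_\nu(t)$ by the distance $\min\{\epsilon,\|z+\sigma_\nu(t)\|\}$, and call the new point $z'$. The left side does not increase, and it either drops by at least $\epsilon$ or becomes at most $R$. Thus $z'+\min\{h+\epsilon,R\}v\in G(\lambda',x')$. By symmetry,
$$d_H(G(\lambda,x),G(\lambda',x'))\le(1+\|v\|)\epsilon.$$
Since $|\rho(x,t)-\rho(x',t)|\le3Mc\|x-x'\|^\alpha$, it follows from (9) that $G$, $b$ and $F$ are $\alpha$-Hölder.

*Step 3: descent toward the arc.* Let $x\in Q\setminus\Gamma$, and let $x'\ne x$ lie on the segment from $x$ to a nearest point of $\Gamma$. Then $\delta(x)=\delta(x')+\|x-x'\|$. Since $\|x-\gamma(t)\|\ge\delta(x')$ and $r\mapsto r^\alpha$ is increasing and concave,
$$\|x'-\gamma(t)\|^\alpha-\|x-\gamma(t)\|^\alpha\le\delta(x)^\alpha-\delta(x')^\alpha.$$
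So $\rho(x',t)\le\rho(x,t)-Mc(\delta(x)^\alpha-\delta(x')^\alpha)$ for all $t$. Therefore $G(\lambda,x)\subseteq G(\lambda,x')$ and $b(x')<b(x)$, which gives
$$F(\lambda,x')\ll^mF(\lambda,x).\tag{10}$$

*Step 4: the arc for $\lambda>0$.* Let $s<t$, $0<\mu\le1$ and $a=\int_s^tg_\mu(\tau)\,d\tau\in K\cap Z$. Given a control $\nu$, let $\tilde\nu$ equal $\nu$ on $[0,s)$ and $\mu$ on $[s,1)$. For every $\lambda\in[0,1]$,
$$\sigma_{\tilde\nu}(t)=\sigma_\nu(s)+a,\qquad\pi_\lambda(\tilde\nu)\le\pi_\lambda(\nu)+2|\mu-\lambda|.$$
Hence $\kappa_{\lambda,t}(z-a)\le\kappa_{\lambda,s}(z)+2|\mu-\lambda|$, and so
$$\psi_{\lambda,t}(z-a)\le\psi_{\lambda,s}(z)-(t-s)\min\{\kappa_{\lambda,s}(z),1\}+4|\mu-\lambda|.\tag{11}$$

If $\lambda>0$, take $\mu=\lambda$. Then $F(\lambda,\gamma(s))-a-(t-s)e\subseteq F(\lambda,\gamma(t))$, and consequently
$$F(\lambda,\gamma(t))\ll^mF(\lambda,\gamma(s))\qquad(\lambda>0,\ s<t).\tag{12}$$

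*Step 5: the arc for $\lambda=0$.* Write $G_t=G(0,\gamma(t))$ and $F_t=F(0,\gamma(t))=G_t-te$. For a nonempty bounded set $A$, put $\operatorname{wd}A=\sup_Af-\inf_Af$. This width is invariant under translations. We have $0\le f\le R$ on $G_t$. For a constant control $\nu\equiv\mu$, the set $G_t$ contains $-\sigma_\nu(t)+hv$ whenever $2\mu\le h\le R$. Thus $\operatorname{wd}F_t=R$. We prove two claims.

*Claim A. If $F_s\preceq^mA$ and $\operatorname{wd}A<R$, then $F_t\ll^mA$ for every $t>s$.*

Choose $k\in K$ with $A_1:=A-k+se\subseteq G_s$. There are $\theta\ge0$ and $0<\epsilon\le1$ such that
$$(t-s)e-\theta v\in\operatorname{int}K,\qquad\epsilon\le f\le R\ \text{ on }A_1+\theta v.$$
Indeed, take $\theta=0$ if $\inf_{A_1}f>0$. Otherwise $\sup_{A_1}f<R$, and any small $\theta>0$ will do.

Let $z+hv\in A_1+\theta v$, so that $\psi_{0,s}(z)\le h$ and $\epsilon\le h\le R$. Apply (11) with $\lambda=0$ and $\mu=(t-s)\epsilon/16$. If $\kappa_{0,s}(z)\ge\epsilon/4$, its right side is at most $\psi_{0,s}(z)\le h$. If $\kappa_{0,s}(z)<\epsilon/4$, its right side is at most $\epsilon/2+\epsilon/4<h$. Hence $A_1+\theta v-a\subseteq G_t$, that is,
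$$A-\big(k+a+(t-s)e-\theta v\big)\subseteq F_t.$$
The vector in parentheses lies in $\operatorname{int}K$, which proves Claim A.

*Claim B. If $s<t$, $F_s\preceq^mA$ and $F_t\preceq^mA$, then $\operatorname{wd}A<R$.*

There are a translate $A_1$ of $A$ and a vector $w$ with $A_1\subseteq G_s$ and $A_1+w\subseteq G_t$. Suppose that $\operatorname{wd}A=R$. Then $f$ has infimum $0$ on both sets, so $w\in Z$. Choose $z_i+h_iv\in A_1$ with $h_i\to0$. We have $\kappa_{0,s}(z_i)\le h_i$ and $\kappa_{0,t}(z_i+w)\le h_i$. Thus there are controls with $\pi_0(\nu_i)\to0$, $\pi_0(\nu_i')\to0$ and
$$z_i+\sigma_{\nu_i'}(s)\to0,\qquad z_i+w+\sigma_{\nu_i}(t)\to0.$$
It follows that $\sigma_{\nu_i}(t)-\sigma_{\nu_i'}(s)\to-w$, contrary to Lemma 4.1(ii). This proves Claim B.

*Step 6: quasiconnectedness.* Let $x\ne y$ in $Q$ satisfy $F(\lambda,x)\preceq^mA$ and $F(\lambda,y)\preceq^mA$. Let $\gamma(s)$ and $\gamma(t)$ be points of $\Gamma$ nearest to $x$ and $y$, where we may assume $s\le t$. Follow the segment from $x$ to $\gamma(s)$, the arc from $\gamma(s)$ to $\gamma(t)$, and the segment from $\gamma(t)$ to $y$, omitting degenerate pieces.

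By (10), $F(\lambda,\cdot)\ll^mA$ on the first segment except possibly at $x$, and on the last segment except possibly at $y$. In particular, $F(\lambda,\gamma(s))\preceq^mA$ and $F(\lambda,\gamma(t))\preceq^mA$. For $s<r<t$, we obtain $F(\lambda,\gamma(r))\ll^mA$ from (12) if $\lambda>0$, and from Claims B and A if $\lambda=0$. Hence (PSOP) is admissible.

*Step 7: the solution sets.* By (10), no point outside $\Gamma$ is a solution. If $\lambda>0$, then (10) and (12) give $F(\lambda,x_1)\ll^mF(\lambda,x)$ for all $x\in Q\setminus\{x_1\}$. Thus $E_m(\lambda)=\{(\lambda,x_1)\}$.

Finally, suppose that $F(0,x)\ll^mF_s$ for some $x\in Q$ and $s\in[0,1]$. By (10), $F_t\ll^mF_s$ for some $t$, and $t\ne s$ by Lemma 2.1. Claim B with $A=F_s$ gives $\operatorname{wd}F_s<R$, which is false. Therefore $E_m(0)=W_m(0)=\{0\}\times\Gamma$. □

We can now answer the question of Sect. 1. Call the pair $(Y,K)$ *$(d,\alpha)$-stable* if $E_m$ is l.s.c. on $\Lambda$ for every admissible (PSOP), with arbitrary $X$ and $\Lambda$, in which $F$ is $\alpha$-Hölder and $\dim S(\lambda)\le d$ for all $\lambda$.

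**Theorem 4.2** *Let $1<p<\infty$, let $K\subseteq\ell^p$ be a closed convex pointed cone with nonempty interior, let $d\ge1$ be an integer, and let $0<\alpha\le1$. Then $(\ell^p,K)$ is $(d,\alpha)$-stable if and only if at least one of the following holds:*

(i) *$K$ has a bounded base;*

(ii) *$\alpha p\ge d$ and $\alpha p>1$.*

*For Lipschitz objectives, condition (ii) reads $d\le p$.*

*Proof* Sufficiency follows from Lemma 2.3 and Theorem 3.1. Suppose that both conditions fail. By Theorem 4.1, it is enough to verify (a), which we do by a standard argument.

Put $U=\{k\in K:\|k\|=1\}$. Since $K$ has no bounded base, the separation theorem shows that $0$ lies in the closed convex hull of $U$. This hull is a weakly compact subset of the pointed cone $K$, so $0$ is one of its extreme points. By Milman's theorem, $0$ lies in the weak closure of $U$. The unit ball of $\ell^p$ is weakly metrizable, and hence $U$ contains a weakly null sequence. Every normalized weakly null sequence in $\ell^p$ has a subsequence equivalent to the unit vector basis [20, Sect. 2.1]. Thus (a) holds. □

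**Corollary 4.1** *Let $K$ range over closed convex pointed cones with nonempty interior.*

(i) *If $Y$ is not a reflexive Banach space, then $(Y,K)$ is not $(1,1)$-stable for any $K$.*

(ii) *For $1<p<\infty$, the pair $(L^p[0,1],K)$ is $(d,1)$-stable for every $K$ if and only if $d\le\min\{p,2\}$.*

(iii) *If $(Y,K)$ is $(d,1)$-stable for every $K$ and every $d$, then $Y$ is a reflexive Banach space containing no isomorphic copy of any $\ell^r$, $1\le r<\infty$.*

(iv) *If $Y=\mathcal T^*$, then $E_m$ is l.s.c. for every $K$ and every admissible (PSOP).*

*Proof* Assertion (i) is case (b) of Theorem 4.1. Assertion (iv) follows from Lemma 2.3 and Theorem 3.1(i).

Suppose that $v,u_1,u_2,\dots\in Y$ is equivalent to the unit vector basis of $\ell^r$. Choose $f\in Y^*$ with $f(v)=1$ and $f(u_i)=0$, and let $P$ be the closed convex cone generated by the $u_i$. Then
$$K=\{y\in Y:\operatorname{dist}(y-f(y)v,P)\le f(y)\}$$
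is a closed convex cone that contains every $u_i$ and has $v$ in its interior. It is pointed because $K\cap(-K)=P\cap(-P)=\{0\}$. By Theorem 4.1, $(Y,K)$ is not $(d,1)$-stable for $d>r$. Together with (i), this proves (iii).

The space $L^p[0,1]$ contains copies of $\ell^p$ and $\ell^2$, which gives necessity in (ii). It is reflexive and has type $\min\{p,2\}$ [20, Chap. 6], so Lemma 2.3 and Theorem 3.1 give sufficiency. □

*Remark 4.1* The condition $\mathcal H^{\alpha p}(S(\lambda_0))=0$ in Theorem 3.1(ii) cannot be weakened to finite measure. For $\alpha p\ge1$, the arc in Theorem 4.1 satisfies $\mathcal H^{\alpha p}(\Gamma)<\infty$. Replacing $Q$ by $\Gamma$ leaves the problem admissible and does not change its solutions.

*Remark 4.2* The modulus of continuity of $F$ matters even for one decision variable. If $K\subseteq\ell^2$ has no bounded base, then $(\ell^2,K)$ is $(1,\alpha)$-stable exactly when $\alpha>1/2$, and $(2,\alpha)$-stable exactly when $\alpha=1$.

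*Remark 4.3* Example 3.1 satisfies the hypotheses of Theorems 3.3 and 3.4 in [9]. Their proofs rely on [9, Proposition 2.1], which passes to the limit in $F(x_n)\preceq^mF(y_n)$ although the corresponding translations need not have a convergent subsequence. Theorem 3.1 recovers the conclusions of both theorems for admissible problems under explicit conditions, and Theorem 4.2 shows that these conditions are sharp in $\ell^p$. We have not determined the threshold for an arbitrary reflexive space.
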